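# From one-dimensional to joint distribution functions under association: convergence rates transfer with a sharp logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a strictly stationary associated sequence $X_n$, $n\ge1$, with continuous marginal distribution function $F$, and let $F_n$ be its empirical distribution function. We show that if $\sup|F_n-F|=O(a_n)$, with $a_n\downarrow0$, either in mean or almost surely, then the histogram estimator of the distribution function of $(X_1,X_{k+1})$ has uniform error $O(a_n\log n)$ in the same sense. No condition on the covariances is needed. The bound holds simultaneously for all lags $k\le n/2$, and in every fixed dimension. If $\mathrm{Cov}(F(X_1),F(X_n))=O(n^{-r})$ with $r>4$, we obtain the almost sure rate $n^{-1/2}\log n$. In the general result, $\log n$ cannot be replaced by a factor of smaller order, even for $k=1$. We also construct an associated sequence whose empirical process converges to a continuous Gaussian process, although the empirical process of its consecutive pairs is not bounded in probability.

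**Keywords:** association, empirical process, histogram estimator, maximal inequality.

**AMS Classification:** 62G30, 62G20, 60E15, 60F17.

## 1 Introduction, assumptions and definitions

Let $X_n$, $n\ge1$, be strictly stationary with a continuous marginal distribution function. Applying that function to each variable, we may take the marginal to be uniform on $[0,1]$. Write
$$F_n(s)=\frac1n\sum_{i=1}^n I\{X_i\le s\},\qquad Z_n(s)=\sqrt n\,(F_n(s)-s),\qquad D_n=\sup_{0\le s\le1}|F_n(s)-s|.$$

Following Esary, Proschan and Walkup [3], a family of random variables is *associated* if any two bounded increasing functions of finitely many of them have nonnegative covariance. Throughout, "increasing" means coordinatewise nondecreasing. Put $C(k)=\mathrm{Cov}(X_1,X_{k+1})$ and $\varphi_k(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t)-st$. Under association $\varphi_k\ge0$, so that
$$\Gamma(s,t)=s\wedge t-st+\sum_{k=1}^\infty\big(\varphi_k(s,t)+\varphi_k(t,s)\big)\tag{1}$$
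is well defined in $[0,\infty]$.

After work of Yu [15] and Shao and Yu [13], Louhichi [9] proved the following. If the sequence is associated and $C(k)=O(k^{-r})$ with $r>4$, then $Z_n$ converges in $D[0,1]$ to a continuous centered Gaussian process with covariance $\Gamma$. Demichev [2] lowered the requirement to $r>(5+\sqrt{17})/4$ when each variable is also stochastically increasing in each of the others.

In order to estimate $\Gamma$, Henriques and Oliveira [6, 7] considered
$$\widehat F_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I\{X_i\le s,\,X_{i+k}\le t\},\qquad \widehat\varphi_{k,n}(s,t)=\widehat F_{k,n}(s,t)-F_n(s)F_n(t).$$
In [7] they obtain pointwise almost sure rates $n^{-\beta}$, $\beta<1/3$, for geometrically decreasing covariances. In [8] they treat the uniform error
$$D_{k,n}=\sup_{s,t}\big|\widehat F_{k,n}(s,t)-\mathrm P(X_1\le s,X_{k+1}\le t)\big|.$$
Their rates are close to the independent rate under geometric decay, and slower under polynomial decay. Pointwise asymptotic normality is treated in [6] and by Garg and Dewan [4].

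All these results start from a hypothesis on the covariances. We ask instead: *does the accuracy of $F_n$, by itself, control the accuracy of $\widehat F_{k,n}$?* For general stationary sequences it does not. Mixing two ergodic sequences with the same marginal but different laws of $(X_1,X_2)$ gives $D_n\to0$ and $D_{1,n}\not\to0$.

Under association the answer is yes, at the cost of a factor $\log n$. This is the content of Theorems 1 and 2 in Section 3. Theorem 3 derives explicit rates, among them $n^{-1/2}\log n$ almost surely under Louhichi's polynomial condition, and Theorem 4 applies them to the series in (1). Section 4 shows that the logarithm in Theorems 1 and 2 is optimal. It also shows that the functional limit theorem for $Z_n$ does not pass to pairs.

The upper bounds cover all dimensions and lags. For $d\ge1$, nonnegative integers $\mathbf k=(k_1,\dots,k_d)$ and $\mathbf s\in[0,1]^d$, let
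$$J_i(\mathbf k,\mathbf s)=\prod_{l=1}^d I\{X_{i+k_l}\le s_l\},\qquad 
\Delta_n^{(d)}=\frac1n\max_{m,\mathbf k}\ \sup_{\mathbf s}\Big|\sum_{i=1}^m\big(J_i(\mathbf k,\mathbf s)-\mathrm EJ_i(\mathbf k,\mathbf s)\big)\Big|,$$
where the maximum is over $m\ge1$ and $\mathbf k$ with $m+\max_lk_l\le n$. Then $n\Delta_n^{(d)}$ is nondecreasing in $n$, and
$$D_n\le\Delta_n^{(d)},\qquad \max_{k\le n/2}D_{k,n}\le2\Delta_n^{(2)}.\tag{2}$$

**Assumptions**

(A1) The sequence $X_n$, $n\ge1$, is associated and strictly stationary, with uniform marginal on $[0,1]$.

(A2) $\sup_s\Gamma(s,s)<\infty$.

(A3) The sequence $\sqrt n\,D_n$ is bounded in probability.

Of these, Theorems 1 and 2 use only (A1).

## 2 Notation and preliminary results

Lemmas 2–4 prepare the upper bounds, and Lemmas 5–7 prepare the example. We use the following facts from [3]. Association is preserved by increasing maps, by unions of independent families and by limits in distribution. It suffices to test it on indicators of increasing sets.

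We first recall a covariance inequality that goes back to Newman [10].

**Lemma 1** ([1, Theorem 1.5.3]) *Let $(Y_i)$ be associated and square integrable, and let $A,B$ be finite sets of indices. If $f$ and $g$ are Lipschitz in each coordinate, with constants $K_f$ and $K_g$, then*
$$\big|\mathrm{Cov}\big(f(Y_i,i\in A),\,g(Y_j,j\in B)\big)\big|\le K_fK_g\sum_{i\in A}\sum_{j\in B}\mathrm{Cov}(Y_i,Y_j).$$

The next lemma rests on two observations. An increasing function that stays close to a decreasing one must be concentrated, and such closeness is preserved by taking maxima. The first step resembles the Ottaviani-type argument of Newman and Wright [11].

**Lemma 2** *Let $G_a,H_a$, $a=1,2,\dots$, be a finite or infinite list of centered random variables, each a function of finitely many members of an associated family. Suppose that the $G_a$ are increasing and the $H_a$ are decreasing. Let the random variable $R$ and the number $\rho>0$ satisfy, for all $a$,*
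$$|G_a-H_a|\le R,\qquad \mathrm E|G_a-H_a|\le\rho,\qquad \mathrm P(R>\rho)\le\tfrac1{10}.$$
*Then, for $x\ge0$,*
$$\mathrm P\Big(\sup_a\big\{|G_a|-4\rho\log_2(2a)\big\}>x\Big)\le5\,\mathrm P(R>x).$$

**Proof:** Call an increasing function $M$ *admissible* if $\mathrm P(M>0)\le1/2$ and there is a decreasing function $M'$ with $|M-M'|\le R$. In that case $\mathrm P(M'\le\rho)\ge\frac12-\frac1{10}=\frac25$. The events $\{M>\rho+x\}$ and $\{M'\le\rho\}$ are both increasing, and their intersection lies in $\{R>x\}$. By association,
$$\mathrm P(M>\rho+x)\le\tfrac52\,\mathrm P(R>x).\tag{3}$$
In particular $\mathrm P(M>2\rho)\le1/4$. Since also $|\max(M_1,M_2)-\max(M_1',M_2')|\le R$, we conclude that
$$M_1,M_2\text{ admissible}\ \Longrightarrow\ \max(M_1,M_2)-2\rho\text{ admissible}.\tag{4}$$

Association gives $\mathrm E(H_aI\{G_a>0\})\le0$. Hence
$$\mathrm EG_a^+\le\mathrm E(G_a-H_a)^+=\tfrac12\mathrm E|G_a-H_a|\le\rho/2,$$
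and $G_a-\rho$ is admissible by Markov's inequality.

Extend a finite list by zeros. Applying (4) along a binary tree of depth $j$ shows that
$$B_j=\max_{2^j\le a<2^{j+1}}G_a-\rho-2\rho j$$
is admissible. Now start from $B_p-2\rho$ and use (4) to adjoin $B_{p-1},\dots,B_0$ in turn. This shows that
$$\max_{0\le j\le p}\{B_j-2\rho(j+1)\}=\max_{a<2^{p+1}}\{G_a-4\rho\lfloor\log_2a\rfloor-3\rho\}$$
is admissible. Applying (3) and letting $p\to\infty$ gives the one-sided inequality, with constant $5/2$.

Changing the signs of all the underlying variables preserves association. So the same bound holds for the list $-G_a,-H_a$. ■

An almost sure rate gives no immediate information on expectations. Under association, the Lindley recursion of queueing theory supplies it.

**Lemma 3** *Assume* (A1) *and that $D_m\to0$ a.s. Let $n\ge1$ and $b>0$ satisfy $\mathrm P(\sup_{m\ge n}D_m\le b)\ge9/10$. Then $\mathrm E|F_n(s)-s|\le3b$ for every $s\in[0,1]$.*

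**Proof:** Let $Y_j$ be the average of $s-I\{X_i\le s\}$ over $(j-1)n<i\le jn$. The $Y_j$ are bounded, centered, increasing functions of the $X_i$, and they form a stationary sequence. Put
$$M=\sup_{m\ge0}\sum_{j=1}^m(Y_j-b),\qquad M'=\sup_{m\ge0}\sum_{j=2}^{m+1}(Y_j-b).$$
These variables are finite a.s. and have the same law, and $\mathrm P(M'=0)\ge9/10$. Since $M=(Y_1-b+M')^+$,
$$M-M'=\max(Y_1-b,-M')\ge Y_1-b+Y_1^-I\{M'=0\}.$$
The difference $M-M'$ is bounded. Letting $K\to\infty$ in $\mathrm E(M\wedge K-M'\wedge K)=0$ shows that it has mean zero.

Both $Y_1^-$ and $I\{M'=0\}$ are decreasing, the latter being a limit of decreasing functions of finitely many $X_i$. Taking expectations therefore gives $0\ge-b+\frac9{10}\mathrm EY_1^-$. Thus $\mathrm E|Y_1|=2\mathrm EY_1^-\le3b$. ■

The following tail bound uses a splitting of Hoffmann-Jørgensen type.

**Lemma 4** *Assume* (A1), (A3) *and $\sum_kkC(k)<\infty$. There is a constant $K$ such that $\mathrm P(\sqrt n\,D_n>x)\le Kx^{-3}$ whenever $x>0$ and $n$ is a power of two.*

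**Proof:** Denote this probability by $p_n(x)$. Let $A=nD_n$, and let $A'$ be the same statistic computed from $X_{n+1},\dots,X_{2n}$. Put $y=x\sqrt n/30$ and $w=y/n$, and define
$$u_s(v)=\frac1w\int_s^{s+w}I\{v\le t\}\,dt,\qquad \widetilde A=\sup_{s\in\mathbb R}\Big|\sum_{i=1}^n\big(u_s(X_i)-\mathrm Eu_s(X_i)\big)\Big|.$$
Averaging gives $\widetilde A\le A$, and the inequalities $u_{s-w}(v)\le I\{v\le s\}\le u_s(v)$ give $A\le\widetilde A+y$.

It follows that $\min\{1,(\widetilde A/y-1)^+\}$ lies between $I\{A>3y\}$ and $I\{A>y\}$. This function is Lipschitz in each coordinate with constant $1/(wy)=900x^{-2}$. By Lemma 1,
$$\mathrm P(A>3y,\,A'>3y)\le p_n(x/30)^2+K_0x^{-4},\qquad K_0=900^2\sum_kkC(k).$$
Since $2nD_{2n}\le A+A'$ and $\sqrt2>1.3+0.1$, we obtain
$$p_{2n}(x)\le2p_n(1.3x)+p_n(x/30)^2+K_0x^{-4}.\tag{5}$$

By (A3), choose $x_0\ge1$ with $30^3p_n(x_0/30)\le0.04$ for all $n$. Take $K=\max(x_0^3,25K_0)$. The assertion is trivial for $x\le x_0$, and it holds for $n=1$ because $D_1\le1$. If it holds for $n$, then for $x>x_0$ inequality (5) gives
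$$p_{2n}(x)\le(0.92+0.04+0.04)Kx^{-3}.$$
This completes the induction. ■

For the example we need a way of producing association. The next lemma says that a common Laplace shift makes any sufficiently concentrated vector associated. The shift need not be independent of the vector.

**Lemma 5** *Let $\sigma$ have density $\frac12e^{-|x|}$, and let $Y$ be a random vector in $\mathbb R^p$. Suppose that for every $\phi:\mathbb R^p\to\mathbb R$ that is $1$-Lipschitz for the supremum norm there is a number $m$ with*
$$\mathrm P(|\phi(Y)-m|\ge x)\le6e^{-1000x},\qquad x>0.\tag{6}$$
*Then the coordinates of $Y+\sigma\mathbf 1$ are associated, where $\mathbf 1=(1,\dots,1)$.*

**Proof:** Let $O_1,O_2$ be increasing Borel sets, neither empty nor equal to $\mathbb R^p$. The functions $\phi_i(y)=\inf\{u:y+u\mathbf 1\in O_i\}$ are finite and $1$-Lipschitz. The events $A_i=\{Y+\sigma\mathbf 1\in O_i\}$ satisfy
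$$\{\sigma>\phi_i(Y)\}\subset A_i\subset\{\sigma\ge\phi_i(Y)\}.\tag{7}$$
Let $m_i$ be the number given by (6) for $\phi_i$.

Replacing $\sigma,\phi_i(Y),m_i$ by their negatives, and the $A_i$ by their complements, preserves (6), (7) and the covariance of the two indicators. After relabelling, we may therefore assume $m:=m_1\ge|m_2|$.

Set $x=(1+m)/100$ and $B=\{\max_i|\phi_i(Y)-m_i|\ge x\}$. Then
$$\mathrm P(B)\le12e^{-10(1+m)}\le0.01e^{-3m},\qquad u:=\mathrm P(\sigma>m+x)-\mathrm P(B)\ge0.48e^{-1.01m}.$$

Suppose first that $m_1-m_2\ge2x$. By (7), $A_1\cap A_2^c\subset B$. Also $\mathrm P(A_1)\ge u$ and $\mathrm P(A_2^c)\ge\mathrm P(\sigma<-m-x)-\mathrm P(B)=u$. Hence
$$\mathrm P(A_1\cap A_2^c)\le\mathrm P(B)\le u^2\le\mathrm P(A_1)\mathrm P(A_2^c).$$

Suppose next that $m_1-m_2<2x$. Since $\mathrm P(\sigma>t)\le\frac12e^{-t}$ for all real $t$,
$$\mathrm P(A_i)\le\mathrm P(\sigma>m-3x)+\mathrm P(B)\le0.53e^{-0.97m}.$$
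Hence $\mathrm P(A_1)\mathrm P(A_2)\le u\le\mathrm P(A_1\cap A_2)$.

In both cases the covariance of the indicators is nonnegative. ■

Fix $\eta=10^{-4}$ and integers $L,N\ge1$. Let $\gamma_{a,m}$, for $a\in\{-1,0,1,\dots,N\}$ and $m\in\mathbb Z$, be independent gamma variables with shape $1/L$ and scale $1$. With $\kappa(u)=(1+\eta)^{-|u|/L}$, define, for $1\le a\le N$ and $i\in\mathbb Z$,
$$S_i=\sum_m\kappa(i-m)(\gamma_{0,m}-\gamma_{-1,m}),\qquad T_{a,i}=\eta\sum_m\kappa(i-m)\gamma_{a,m},\qquad V^\pm_{a,i}=S_i\pm T_{a,i}.$$
This array is stationary in $i$. Increasing $\gamma_{a,m}$ moves $V^+_{a,i}$ and $V^-_{a,i}$ in opposite directions, so association is not evident. That an infinitely divisible vector with such jumps can be associated was discovered by Samorodnitsky [12].

**Lemma 6** *For all $L$ and $N$, the family of all the variables $V^+_{a,i}$ and $V^-_{a,i}$ is associated.*

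**Proof:** Split the range of $m$ into blocks of $L$ consecutive integers. Different blocks contribute independently, so it suffices to treat one block.

Let $\gamma_a\in\mathbb R_+^L$ collect the $\gamma_{a,m}$ in that block. Within a block, $\kappa(i-m)$ varies by a factor of at most $1+\eta$. After positive rescalings, we must therefore consider finitely many variables of the form
$$\langle v,\gamma_0-\gamma_{-1}\pm\eta\gamma_a\rangle,\qquad v\in[1,1+\eta]^L.$$
Write $\gamma_a=\xi_a\pi_a$ with $\xi_a=\|\gamma_a\|_1$. Then $\xi_a$ is standard exponential and independent of the Dirichlet vector $\pi_a$.

The variable $\sigma=\xi_0-\xi_{-1}$ has the Laplace law. Our vector equals $\sigma\mathbf 1+Y'+Y''$, where $Y'$ has coordinates $\pm\eta\langle v,\gamma_a\rangle$ and $\|Y''\|_\infty\le\eta\max(\xi_0,\xi_{-1})$.

Let $\phi$ be $1$-Lipschitz, and put $g=(\phi(Y')-\mathrm E\phi(Y'))/(2\eta)$. For fixed $\pi_1,\dots,\pi_N$, the function $g$ is $1$-Lipschitz in $(\xi_1,\dots,\xi_N)$ for the supremum norm. Thus $\sum_a|\partial g/\partial\xi_a|\le1$ almost everywhere. Moreover, $|g|$ is bounded by a constant plus $\max_a\xi_a$.

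We now use the classical passage from a Poincaré inequality to exponential tails (Gromov and Milman [5]). Let $h=e^{\lambda g/2}$ with $|\lambda|\le1/2$. The function $h|_{\xi_a=0}$ does not depend on $\gamma_a$. Hence the Efron–Stein inequality gives
$$\mathrm{Var}\,h\le\sum_a\mathrm E\big(h-h|_{\xi_a=0}\big)^2\le4\sum_a\mathrm E\Big(\frac{\partial h}{\partial\xi_a}\Big)^2\le\lambda^2\mathrm Eh^2.$$
The middle step is Hardy's inequality $\int_0^\infty f^2e^{-t}dt\le4\int_0^\infty f'^2e^{-t}dt$ for $f(0)=0$, which follows from integration by parts and the Cauchy–Schwarz inequality.

So $\Lambda(\lambda)=\mathrm Ee^{\lambda g}$ satisfies $\Lambda(\lambda)\le(1-\lambda^2)^{-1}\Lambda(\lambda/2)^2$. Iterating, and using $\mathrm Eg=0$,
$$\Lambda(\pm1/2)\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le e^{2/3}<2.$$
Consequently, for $y>0$,
$$\mathrm P\big(|\phi(Y'+Y'')-\mathrm E\phi(Y')|\ge3\eta y\big)\le4e^{-y/2}+2e^{-y}\le6e^{-y/2}.$$
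As $1/(6\eta)>1000$, Lemma 5 applies. ■

Let $\tau(v)=\max(-N,\min(v,N))$ and $\mu=\frac12\mathrm E\big(\tau(V^+_{1,1})+\tau(V^-_{1,1})\big)$. Define
$$W^\pm_{a,i}=\tau(V^\pm_{a,i})-\mu,\qquad \overline W_{a,i}=\tfrac12(W^+_{a,i}+W^-_{a,i}).\tag{8}$$
The $W^\pm_{a,i}$ are associated and bounded in absolute value by $2N$. Also $W^+_{a,i}\ge W^-_{a,i}$ and $\mathrm E\overline W_{a,i}=0$. The next lemma shows that maximizing over $a$ costs only a constant for $\overline W$, but a factor of order $\log N$ for $W^-$.

**Lemma 7** *There is a constant $c$, independent of $L$ and $N$, such that*
$$|\mathrm{Cov}(\overline W_{a,i},\overline W_{b,i+k})|\le c\,\kappa(k)^{1/2},\tag{9}$$
$$\mathrm E\max_{a\le N}\Big(\sum_{i=1}^n\overline W_{a,i}\Big)^2\le c\,n\min(n,L).\tag{10}$$
*Moreover, as $N\to\infty$, uniformly in $L$ and in $n\in[L,2L]$,*
$$\mathrm P\Big(\max_{a\le N}\frac1n\sum_{i=1}^n(\mathrm EW^-_{a,i}-W^-_{a,i})\ge\frac\eta5\log N\Big)\longrightarrow1.\tag{11}$$

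**Proof:** In this proof $c$ denotes absolute constants. We have $\sum_m\kappa(m)^{1/4}\le cL$. Hence
$$\mathrm E\exp\Big(\frac12\sum_m\kappa(m)\gamma_{a,m}\Big)=\prod_m(1-\kappa(m)/2)^{-1/L}\le c,$$
and therefore $\mathrm E\exp(|V^\pm_{a,i}|/2)\le c$.

Since $\kappa(m)\kappa(k-m)\le\kappa(k)^{1/2}\kappa(m)^{1/2}$, the lag $k$ covariances of the variables $S_i$ and $V^\pm_{a,i}$ are at most $c\kappa(k)^{1/2}$. Lemma 1 then gives (9).

Next consider the centered variables
$$\delta_{a,i}=\overline W_{a,i}-S_i=\frac12\sum_{\pm}\big(\tau(V^\pm_{a,i})-V^\pm_{a,i}\big)-\mu.$$
The exponential moment bound gives $\mathrm{Var}\,\delta_{a,i}\le ce^{-N/2}$. The map $v\mapsto\tau(v)-v$ is $1$-Lipschitz, so Lemma 1 yields
$$|\mathrm{Cov}(\delta_{a,i},\delta_{a,i+k})|\le c\min\{e^{-N/2},\kappa(k)^{1/2}\}\le ce^{-N/4}\kappa(k)^{1/4}.$$
The left side of (10) is thus at most
$$2\,\mathrm{Var}\sum_{i\le n}S_i+2\sum_a\mathrm{Var}\sum_{i\le n}\delta_{a,i}\le c(1+Ne^{-N/4})\,n\min(n,L),$$
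which proves (10).

Finally, the sums $\sum_{m=1}^L\gamma_{a,m}$, $1\le a\le N$, are independent standard exponentials. With probability at least $1-e^{-\sqrt N}$, one of them exceeds $\frac12\log N$. For that $a$ and all $1\le i\le2L$ we have $T_{a,i}\ge\frac\eta4\log N$, and so
$$\tau(V^-_{a,i})\le|S_i|-\frac\eta4\log N.$$
Since $\mathrm E|S_i|\le c$ and $\mathrm E\tau(V^-_{1,1})\ge-c$, Markov's inequality gives (11). ■

## 3 Main results

The first theorem converts a probability inequality for $D_n$, exponential or not, into one for all the joint empirical distribution functions.

**Theorem 1** *Assume* (A1), *and let $n\ge2$ and $d\ge1$. Suppose that*
$$\mathrm P(D_n>\rho)\le\tfrac1{10}\qquad\text{and}\qquad\sup_s\mathrm E|F_n(s)-s|\le\rho.$$
*Then, for every $x\ge0$,*
$$\mathrm P\big(\Delta_n^{(d)}>26\,d^2\rho\log n+dx\big)\le5\,\mathrm P(D_n>x).\tag{12}$$
*The choice $\rho=10\,\mathrm ED_n$ is always allowed, and*
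$$\mathrm E\Delta_n^{(d)}\le270\,d^2(\log n)\,\mathrm ED_n.\tag{13}$$

**Proof:** For $m,\mathbf k$ as in the definition of $\Delta^{(d)}_n$, and $\mathbf s\in\{1/n,2/n,\dots,1\}^d$, put
$$G=\frac1n\sum_{i=1}^m\big(\mathrm EJ_i(\mathbf k,\mathbf s)-J_i(\mathbf k,\mathbf s)\big),\qquad H=G+\sum_{l=1}^d\big(F_n(s_l)-s_l\big).\tag{14}$$
There are at most $n^{2d+1}$ such pairs. Both variables are centered, and $G$ is increasing. Up to an additive constant, $nH$ equals
$$\sum_{i=1}^m\Big(\sum_{l=1}^dI\{X_{i+k_l}\le s_l\}-J_i(\mathbf k,\mathbf s)\Big)+\sum_{l=1}^d\ \sum_{\substack{1\le i\le n\\ i\notin(k_l,\,k_l+m]}}I\{X_i\le s_l\}.$$
The function $\sum_lu_l-\prod_lu_l$ is increasing on $\{0,1\}^d$, and the indicators are decreasing in the $X_i$. Hence $H$ is decreasing. (Comparing a function with a dominating sum in this way is Newman's device [10].)

We have $|G-H|\le dD_n$ and $\mathrm E|G-H|\le d\rho$. Lemma 2, with $R=dD_n$ and with $d\rho$ in place of $\rho$, gives
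$$\mathrm P\big(\max|G|>4d\rho\log_2(2n^{2d+1})+dx\big)\le5\,\mathrm P(D_n>x).$$

Bracket an arbitrary $\mathbf s$ between neighbouring grid points, noting that $J_i=0$ a.s. if some $s_l=0$. This yields
$$\Delta_n^{(d)}\le\max|G|+d/n.\tag{15}$$
Since $F_n$ has jumps of size at least $1/n$, we have $D_n\ge1/(2n)$, and hence $1/n\le2\rho$. Now
$$4d\log_2(2n^{2d+1})+2d\le18d^2\log_2n\le26d^2\log n,$$
which proves (12).

Markov's inequality allows $\rho=10\,\mathrm ED_n$. Integrating (12) in $x$ then gives $\mathrm E\Delta_n^{(d)}\le(260d^2\log n+5d)\mathrm ED_n$, and (13) follows. ■

Almost sure rates transfer as well, without any assumption on tail probabilities.

**Theorem 2** *Assume* (A1), *and let $a_n>0$ decrease to zero. If $D_n=O(a_n)$ a.s., then for every $d\ge1$,*
$$\Delta_n^{(d)}=O(a_n\log n)\qquad a.s.$$
*In particular, $\max_{k\le n/2}D_{k,n}=O(a_n\log n)$ a.s.*

**Proof:** The variable $R_0=\sup_nD_n/a_n$ is finite a.s. Choose $\rho>0$ with $\mathrm P(R_0>\rho)\le1/10$. Lemma 3, with $b=\rho a_n$, gives $\mathrm E|F_n(s)-s|\le3\rho a_n$ for all $n$ and $s$.

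For every $n$, divide the pairs (14) by $a_n$. Arrange all the resulting pairs in one list, in increasing order of $n$. A pair belonging to sample size $n$ then has index at most $n^{2d+2}$.

Lemma 2 applies to this list, with $R=dR_0$ and with $3d\rho$ in place of $\rho$. Letting $x\to\infty$ shows that the supremum in that lemma is finite a.s. Thus, at sample size $n$, $\max|G|=O(a_n\log n)$ a.s. The conclusion follows from (15), since $d/n\le2dD_n$. ■

We next derive explicit rates.

**Theorem 3** *Assume* (A1) *and fix $d\ge1$.*

(i) *Under* (A2), $\Delta_n^{(d)}=O(n^{-1/3}\log n)$ *a.s.*

(ii) *Under* (A2) *and* (A3), $\Delta_n^{(d)}=O_{\mathrm P}(n^{-1/2}\log n)$.

(iii) *Under* (A3) *and $\sum_kkC(k)<\infty$, we have $\Delta_n^{(d)}=O(n^{-1/2}\log n)$ a.s. This holds in particular if $C(k)=O(k^{-r})$ for some $r>4$.*

**Proof:** Since $\varphi_k\ge0$, we have $\mathrm{Var}\,F_n(s)\le\Gamma(s,s)/n$. Under (A2) and (A3), Theorem 1 therefore applies with $\rho$ a constant multiple of $n^{-1/2}$. This proves (ii).

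Under (A2) alone, apply Chebyshev's inequality at the interior points of the grid of mesh $1/\lceil2/x\rceil$. There are at most $2/x$ such points, so
$$\mathrm P(D_n>x)\le\frac{8\sup_s\Gamma(s,s)}{nx^3}.$$
Together with Lemma 4, this shows that
$$\mathrm P(n^\alpha D_n>x)\le Kx^{-3},\qquad x>0,\quad n=2^j,$$
with $\alpha=1/3$ in case (i) and $\alpha=1/2$ in case (iii).

Along these $n$ we have $\mathrm ED_n=O(n^{-\alpha})$. Use (12) with $\rho=10\,\mathrm ED_n$ and $x=n^{-\alpha}\log n$. The right side is $O(j^{-3})$, so the Borel–Cantelli lemma gives the stated rates along powers of two. They extend to all $n$ because $n\Delta_n^{(d)}$ is nondecreasing.

For $r>4$, assumption (A3) follows from Louhichi's theorem, quoted in Section 1. ■

Part (iii) also applies under Demichev's conditions, since his exponent exceeds $2$. For the series in (1), the rates have the following consequence.

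**Theorem 4** *Assume* (A1), *suppose that $\Gamma$ is finite and continuous, and let $q_n\to\infty$ be integers. Then*
$$\sup_{s,t}\Big|\sum_{k=1}^{q_n}\widehat\varphi_{k,n}(s,t)-\sum_{k=1}^\infty\varphi_k(s,t)\Big|\longrightarrow0$$
*almost surely if $q_n=o(n^{1/3}/\log n)$. Under* (A3), *the condition $q_n=o(n^{1/2}/\log n)$ suffices for convergence in probability. It suffices for almost sure convergence if, in addition, $\sum_kkC(k)<\infty$.*

**Proof:** The $\varphi_k$ are continuous and nonnegative, so the series (1) converges uniformly by Dini's theorem. Hence so does $\sum_k\varphi_k$. For $q_n\le n/2$, (2) gives
$$\sup_{s,t}\Big|\sum_{k=1}^{q_n}(\widehat\varphi_{k,n}-\varphi_k)(s,t)\Big|\le\sum_{k=1}^{q_n}(D_{k,n}+2D_n)\le4q_n\Delta_n^{(2)}.$$
Now apply Theorem 3. ■

## 4 An example

The factor $\log n$ might seem to come from maximizing over many lags. In fact it is already needed for the single lag $k=1$. The three parts of the next theorem show that it is optimal in (13), in Theorem 2 and in Theorem 3(ii), respectively. We do not claim that it is needed in parts (i) or (iii) of Theorem 3.

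**Theorem 5** *Let $1\le b_n=o(\log n)$.*

(i) *For each $\alpha\in(0,1/2)$ there are a sequence satisfying* (A1) *and a constant $c_0>0$ such that*
$$\mathrm ED_n=O(n^{-\alpha}),\qquad \mathrm P(D_{1,n}\ge c_0n^{-\alpha}\log n)\longrightarrow1.$$

(ii) *For each $\alpha\in(0,1/2)$ there is a sequence satisfying* (A1) *such that, almost surely, $D_n=O(n^{-\alpha})$ and $\limsup_n n^\alpha D_{1,n}/b_n=\infty$.*

(iii) *For each $r<2$ there is a sequence satisfying* (A1), (A2) *and $C(k)=O(k^{-r})$ with the following properties. The process $Z_n$ converges in $D[0,1]$ to a continuous centered Gaussian process with covariance $\Gamma$, while $\sqrt n\,D_{1,n}/b_n\to\infty$ in probability along a subsequence.*

**Proof:** The idea is to displace each of a sequence of independent uniform variables by an amount governed by $W^+$ or by $W^-$, according to the position of the next variable. The marginal empirical distribution function then sees only $\overline W$, whereas the pairs reveal $W^-$.

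*Construction.* Take $\alpha$ as in the statement, with $\alpha=1/2$ for (iii). Fix $0<\beta<\alpha/2$ and numbers $\theta_j\in[0,1]$, to be chosen later. Constants $c$ may now depend on $\alpha$ and $\beta$. Put
$$L_j=2^j,\qquad N_j=\lfloor2^{\beta j}\rfloor,\qquad \varepsilon_j=\theta_j2^{-\alpha j},\qquad w_j=4N_j2^{-\alpha j}.$$
Choose $j_0\ge1$ with $\sum_{j\ge j_0}2N_jw_j\le1/2$. For each $j\ge j_0$ and $1\le a\le N_j$, take an open interval of length $2w_j$ inside $[0,1/2]$, all these intervals being disjoint. Let $\psi_{j,a}$ be the symmetric triangular function of height $1$ with that interval as base.

For each $j$, let $(W^\pm_{j,a,i})$ be the array (8) with parameters $L_j,N_j$. Take these arrays independent, and let $\mathcal W$ be the $\sigma$-field they generate. Define
$$Q_i^\pm(s)=s-\sum_{j\ge j_0}\varepsilon_j\sum_{a=1}^{N_j}\psi_{j,a}(s)W^\pm_{j,a,i}.$$
Since $2N_j\varepsilon_j/w_j\le1/2$, these are increasing bijections of $[0,1]$ with slopes in $[1/2,3/2]$. They fix every point of $[1/2,1]$, and $Q_i^+\le Q_i^-$.

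Let $U_i$ be independent uniform variables, independent of $\mathcal W$, and set
$$X_i=\begin{cases}(Q_i^+)^{-1}(U_i),&U_{i+1}>1/2,\\[2pt] (Q_i^-)^{-1}(U_i),&U_{i+1}\le1/2.\end{cases}$$
The sequence is strictly stationary. The equivalent formula
$$X_i=\max\big\{(Q_i^-)^{-1}(U_i),\ I\{U_{i+1}>1/2\}\,(Q_i^+)^{-1}(U_i)\big\}$$
shows that $X_i$ is increasing in all the $U$'s and $W$'s. By Lemma 6 the sequence is associated, first when the sum over $j$ is truncated and then in the limit.

Given $\mathcal W$, the $X_i$ are $1$-dependent, with distribution functions $\frac12(Q_i^++Q_i^-)$. Since $\mathrm E\overline W_{j,a,i}=0$, their unconditional law is uniform. Thus (A1) holds.

*The one-dimensional error.* Write $Z_n=Z_n'+Z_n''$, where
$$Z_n''(s)=\mathrm E(Z_n(s)\mid\mathcal W)=-\frac1{\sqrt n}\sum_j\varepsilon_j\sum_a\psi_{j,a}(s)\sum_{i=1}^n\overline W_{j,a,i}.\tag{16}$$
Condition on $\mathcal W$ and separate even and odd indices. Then $Z'_n$ is a sum of two centered empirical processes of independent variables with densities bounded by $3/2$. Three standard facts about such processes apply.

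- Symmetrization and Doob's inequality give $\mathrm E\sup|Z_n'|\le c$.
- Hoeffding's inequality on a grid of mesh $1/n$ gives $\sup|Z_n'|=O(\sqrt{\log n})$ a.s.
- Centered empirical processes of independent variables on $[0,1]$ with uniformly bounded densities are asymptotically equicontinuous ([14, Theorem 2.11.9], with brackets given by a uniform grid). This holds for each value of the arrays, so by Fatou's lemma it holds unconditionally for $Z_n'$.

Put $\Sigma_j(n)=\max_a|\sum_{i\le n}\overline W_{j,a,i}|$. The triangles have disjoint bases, so the $j$-th term of (16) has supremum norm $\varepsilon_j\Sigma_j(n)/\sqrt n$. By (10),
$$\big\|\varepsilon_j\Sigma_j(n)/\sqrt n\big\|_{L^2}\le c\,\varepsilon_j\min(n,2^j)^{1/2}.\tag{17}$$

*The two-dimensional error.* We have $X_{i+1}\le1/2$ exactly when $U_{i+1}\le1/2$. Hence
$$I\{X_i\le s,\,X_{i+1}\le1/2\}=I\{U_i\le Q_i^-(s),\,U_{i+1}\le1/2\}.$$
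Given $\mathcal W$, these indicators are $1$-dependent, with means $\frac12Q_i^-(s)$.

Let $j$ satisfy $2^j\le n-1<2^{j+1}$. Choose an index $a$ attaining the maximum in (11) for the $j$-th array and sample size $n-1$. Let $s^*$ be the point where $\psi_{j,a}=1$. This point is $\mathcal W$-measurable, so $\widehat F_{1,n}(s^*,1/2)$ has conditional variance at most $c/n$. By (11), with probability tending to one,
$$D_{1,n}\ge\frac\eta{10}\,\varepsilon_j\log N_j-\zeta_n,\qquad\text{where } \mathrm E\zeta_n^2\le c/n.\tag{18}$$

*Part* (i). Take $\theta_j=1$. Summing (17) over $j$ gives $\mathrm E\sup|Z_n''|\le cn^{1/2-\alpha}$, so $\mathrm ED_n=O(n^{-\alpha})$. The lower bound follows from (18).

*Choice of $\theta_j$ for parts* (ii) *and* (iii). Choose $j_0<j_1<j_2<\cdots$ so that $n_l=2^{j_l}+1$ satisfies $b_{n_l}\le4^{-l}j_l$ for $l\ge1$. Set $\theta_{j_l}=2^{-l}$ for $l\ge1$, and $\theta_j=0$ otherwise. Then $\sum_j\theta_j<\infty$, and (18) gives
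$$n_l^\alpha D_{1,n_l}/b_{n_l}\longrightarrow\infty\qquad\text{in probability}.$$
Along a further subsequence the divergence is almost sure. It remains to prove the one-dimensional assertions.

*Part* (ii). An interval $[1,n]$ with $n\le2^p$ is a disjoint union of dyadic intervals, at most one of each length $2^u$. There are $2^{p-u}$ dyadic intervals of that length in $[1,2^p]$. By (10) and stationarity,
$$\mathrm E\max_{n\le2^p}\Sigma_j(n)\le c\,2^{p/2}\sum_{u=0}^p2^{\min(u,j)/2}.$$
Multiplying by $2^{p(\alpha-1)}$ and summing over $p$ gives
$$\mathrm E\sup_nn^{\alpha-1}\Sigma_j(n)\le c\sum_{u\ge0}2^{u(\alpha-1/2)}2^{\min(u,j)/2}\le c\,2^{\alpha j}.$$
Thus $\sup_nn^{\alpha-1/2}\sup_s|Z_n''(s)|$ has expectation at most $c\sum_j\theta_j<\infty$. Together with the almost sure bound for $Z_n'$, this proves $D_n=O(n^{-\alpha})$ a.s.

*Part* (iii). Now $\alpha=1/2$, so the right side of (17) is at most $c\theta_j$ for every $n$. Each term of (16) lies in a fixed finite-dimensional space of continuous functions, and $\sum_j\theta_j<\infty$. Hence $Z_n''$ is tight in $C[0,1]$. It follows that $Z_n$ is tight in $D[0,1]$ and that all its limit points are continuous.

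The variances of $Z_n(s)$ are bounded uniformly in $n$ and $s$. As they increase to $\Gamma(s,s)$, assumption (A2) holds.

Let $Z$ be a limit point. Newman's central limit theorem [10] states that the normalized sums of a square integrable, strictly stationary associated sequence with summable covariances are asymptotically normal, with variance equal to the sum of the covariances over all lags. It applies to $\sum_l\lambda_lI\{X_i\le s_l\}$ whenever all $\lambda_l\ge0$. For such coefficients, therefore,
$$\mathrm E\exp\Big(\sum_l\lambda_lZ(s_l)\Big)=\exp\Big(\frac12\sum_{l,l'}\lambda_l\lambda_{l'}\Gamma(s_l,s_{l'})\Big).$$
Each $Z(s_l)$ is normal, so the left side is an entire function of the coefficients, and the identity extends to all real $\lambda_l$. Thus $Z$ is the centered Gaussian process with covariance $\Gamma$.

Finally, for $k\ge2$, the variables $X_1$ and $X_{k+1}$ are conditionally independent given $\mathcal W$, and
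$$\mathrm E(X_i\mid\mathcal W)=\frac12+\sum_j\varepsilon_jw_j\sum_a\overline W_{j,a,i}.$$
By (9) and the independence of the arrays,
$$C(k)\le c\sum_j(\varepsilon_jw_jN_j)^2(1+\eta)^{-k2^{-j-1}}\le c\sum_j2^{-(2-4\beta)j}(1+\eta)^{-k2^{-j-1}}\le c\,k^{-(2-4\beta)}.$$
It suffices to have chosen $\beta$ with $2-4\beta\ge r$. ■
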